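# The Complexity of Mode Estimation for Discrete Tree Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of the $M$ most probable modes of a tree graphical model, where a mode must beat every other labeling within Hamming distance $\delta$. The local-global theorem of Chen, Liu, Metaxas and Zhao solves this problem by listing local modes. Their number can be doubly exponential in $\delta$, and as large as $2^{\Omega(D/\log D)}$ in the dimension $D$, even at degree three. We prove a local-global theorem that retains only a short signature of each local mode. For a fixed label set and maximum degree $d$, it solves one scale in time $2^{O(d\delta^2)}D+O(MD\log(MD))$. Apart from the cost of the output, all scales take time $2^{O(D^{2/3})}$ for bounded degree, and $2^{O(\sqrt{D\log D})}$ for polynomially bounded integer potentials. These bounds extend to junction trees of any fixed width. Under the Exponential Time Hypothesis, each of the three exponents is optimal up to a constant factor, already for the second mode of a tree model with two labels.

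## 1 Introduction

A single most probable configuration says little about a high dimensional distribution. A list of well separated peaks says more, and such lists are used for diverse prediction, visualization and clustering [5, 6, 7]. We use the following notion of a peak from [6].

**Definition 1 (modes).** *A labeling is a mode at scale $\delta$ if every other labeling at Hamming distance at most $\delta$ has strictly smaller probability.*

**Problem 1 ($M$-modes).** *List the $M$ most probable modes, or all modes if there are fewer, either at a given scale or at every scale $1\le\delta\le D$.*

For trees, Chen, Liu, Metaxas and Zhao [6] proved that the modes are exactly the consistent combinations of local modes of geodesic balls. With $L$ labels and maximum degree $d$, their algorithm handles one scale in time
$$O\big(D^2dL\delta^2(L+\delta)(L^d+\lambda^d)+D\lambda^2+MD\lambda+MD\log(MD)\big).$$
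Here $\lambda$ is the largest number of local modes retained for a ball. It is small in their experiments, but it can reach $2^{2^{\delta/2}}$ when $L=2$ and $d=3$ (Sec. 3.5).

In this paper we remove $\lambda$ and determine the worst-case exponent of the problem. The table summarizes Theorems 3.3 and 4.1 for fixed $L$. The upper bounds omit an additive $O(MD\log(MD))$ per scale. The lower bounds assume the Exponential Time Hypothesis (ETH) and allow any polynomial factor.

| Setting | Achieved | Impossible, even for $L=M=2$ |
|---|---|---|
| One scale | $2^{O(d\delta^2)}D$ | $2^{o(d\delta^2)}$ |
| All scales, bounded degree | $2^{O(D^{2/3})}$ | $2^{o(D^{2/3})}$ |
| All scales, integer potentials of size $D^{O(1)}$ | $2^{O(\sqrt{D\log D})}$ | $2^{o(\sqrt{D\log D})}$ |

The upper bounds hold for every fixed treewidth, which gives the extension to junction trees proposed in [6]. The lower bounds hold on trees. We also obtain NP-hardness at degree three, whereas chains are solvable in polynomial time [5].

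**Related work.** Chen *et al.* [5] introduced $M$-modes and gave algorithms for chains and junction chains. After [6], heuristic search methods were developed for trees and loopy graphs [8, 9, 10]. They avoid generating many local modes in practice. To our knowledge, they come with no worst-case bounds of the above kind. Our signatures are normalized versions of the messages that [6] uses to verify one labeling, and we also use their reduction to connected changes.

The closest complexity results concern single flips. Lampis [14] studies the minimum weight locally optimal cut. On bounded treewidth he gives a pseudo-polynomial algorithm and one exponential in the degree, with matching ETH bounds. These are analogous to the case $\delta=1$ of our algorithm. He also proves weak NP-hardness on trees of unbounded degree. Kobayashi, Kurita and Yamaguchi [13] show that deciding whether a second local optimum exists is NP-hard for Max Cut and Max 2-SAT on general instances.

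Our lower bound uses several known tools. Routing constraints through a network goes back to Marx [16]. Curticapean *et al.* [11] use Beneš networks [3] for this purpose, and networks of polynomial degree are known to avoid a logarithmic loss [1, 11]. Copying a block of bits with exponentially growing weights appears in [14]. Lemma 4.3 uses the convexity argument of Behrend [2].

## 2 Background

**Graphical models.** Let $G=(\mathcal V,\mathcal E)$ be a connected graph with $D\ge2$ vertices and maximum degree $d$. Let $\mathcal L$ be a set of $L\ge 2$ labels. A labeling $x\in\mathcal L^{\mathcal V}$ has probability proportional to $\exp(-f(x))$, where
$$f(x)=\sum_{(i,j)\in\mathcal E}f_{i,j}(x_i,x_j).$$
Unary terms can be absorbed into edge terms. Write $\rho$ for Hamming distance. Then $x$ is a mode exactly when $f(y)>f(x)$ for all $y$ with $1\le\rho(x,y)\le\delta$. We allow ties between labelings.

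In upper bounds, adding, subtracting and comparing potentials have unit cost. For integer inputs, the bit cost is larger by a polynomial factor.

**Decompositions.** We assume that $G$ has a junction tree whose bags have at most $w$ vertices. Trees have $w=2$. Throughout, $L$ and $w$ are fixed, and implicit constants may depend on them.

We use a rooted binary tree of *supernodes* whose leaves are the edges of $G$. A supernode $B$ is identified with the subgraph formed by the edges below it, and $f_B$ is the sum of their potentials. Its *boundary* $\partial B$ consists of the vertices of $B$ that also meet an edge outside $B$. Its other vertices form $\operatorname{int}(B)$.

Such a tree, with $O(D)$ supernodes and $|\partial B|\le w$, can be found in linear time. Compute a junction tree [4], attach each edge as a leaf below a bag containing it, make the tree binary by duplicating bags, and prune. Every boundary then lies in a bag [18].

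**Exact formulas.** Under ETH, 3-SAT with $m$ clauses has no $2^{o(m)}$ algorithm [12]. An *exact formula* is a family of clauses, each a set of two or three Boolean variables, in which each variable occurs at most three times. It is satisfied when every clause has exactly one true variable.

The standard reduction from 3-SAT to this problem has linear size (cf. [19]). Introduce a variable for each literal, with clauses $\{v,\bar v\}$. Replace $l_1\vee l_2\vee l_3$ by
$$\{\bar l_1,s_1,s_2\},\quad\{l_2,s_2,s_3\},\quad\{\bar l_3,s_3,s_4\},$$
where the $s_i$ are fresh. Finally, replace the occurrences of each variable $y$ by copies $y_1,y_2,\dots$, linked by clauses $\{y_j,y_j'\}$ and $\{y_j',y_{j+1}\}$. Satisfiability of exact formulas is therefore NP-hard, and it has no $2^{o(m)}$ algorithm under ETH.

## 3 Method

We first attach a signature to each local mode (Sec. 3.1). We show that signatures decide which local modes can be combined (Sec. 3.2), and that few signatures occur (Sec. 3.3). The algorithm and its running time follow in Sec. 3.4 and 3.5.

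### 3.1 Summarizing a partial labeling

**Definition 2 (local modes and signatures).** *A labeling $x$ of $B$ is a local mode if $f_B(y)>f_B(x)$ whenever $y_{\partial B}=x_{\partial B}$ and $1\le\rho(x,y)\le\delta$. The profile of a labeling $x$ of $B$ is the table*
$$P_x(a,\tau)=\min\big\{f_B(y)-f_B(x):\ y_{\partial B}=a,\ \rho(x_{\operatorname{int}(B)},y_{\operatorname{int}(B)})\le\tau\big\},$$
*indexed by $a\in\mathcal L^{\partial B}$ and $0\le\tau\le\delta$. Its signature is $(x_{\partial B},P_x)$.*

A profile has at most $L^w(\delta+1)$ entries. The root has empty boundary, so its local modes are the global modes.

### 3.2 Local and global modes

Let $B$ have children $B'$ and $B''$, and put $U=\partial B'\cup\partial B''$. A vertex common to the two children lies in both of their boundaries. Moreover $\partial B\subseteq U$, and
$$\operatorname{int}(B)=\operatorname{int}(B')\ \sqcup\ \operatorname{int}(B'')\ \sqcup\ (U\setminus\partial B).\tag{3.1}$$

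Let $x$ be a labeling of $B$ with restrictions $x'$ and $x''$. For $u\in\mathcal L^U$, define
$$R(u,\tau)=\min_{\tau',\tau''}\ \big[P_{x'}(u_{\partial B'},\tau')+P_{x''}(u_{\partial B''},\tau'')\big].$$
The minimum is over $\tau',\tau''\ge0$ with $\tau'+\tau''+\rho(u_{U\setminus\partial B},x_{U\setminus\partial B})\le\tau$, and an empty minimum is $+\infty$. The table $R$ depends only on the signatures of $x'$ and $x''$.

**Theorem 3.1 (local-global).** *The labeling $x$ is a local mode of $B$ if and only if $x'$ and $x''$ are local modes and*
$$R(u,\delta)>0\quad\text{for all }u\ne x_U\text{ with }u_{\partial B}=x_{\partial B}.\tag{3.2}$$
*Its profile is*
$$P_x(a,\tau)=\min\{R(u,\tau):u_{\partial B}=a\}.\tag{3.3}$$

*Proof.* We have $f_B=f_{B'}+f_{B''}$. Once the labels on $U$ are fixed, the interiors of the children can be labeled independently. By (3.1), $R(u,\tau)$ is therefore the minimum of $f_B(y)-f_B(x)$ over all $y$ with $y_U=u$ and at most $\tau$ changes in $\operatorname{int}(B)$. This proves (3.3) and the necessity of (3.2).

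A change in the interior of one child does not affect the other child. Hence the restrictions of a local mode are local modes.

Conversely, assume the stated conditions. Let $y$ agree with $x$ on $\partial B$, with $1\le\rho(x,y)\le\delta$. If $y_U\ne x_U$, then $f_B(y)-f_B(x)\ge R(y_U,\delta)>0$. If $y_U=x_U$, then neither child's potential decreases, and it strictly increases in a child where $y$ differs from $x$. $\square$

### 3.3 Counting signatures

Let $\beta\le D$ be the largest number of vertices in a geodesic ball of radius $2\delta$. Since $G$ is connected and $\delta\le D$, we have $\beta\ge\delta$. If the edge potentials are integers, let $F\ge1$ bound their absolute values. Otherwise put $F=\infty$. Define
$$\kappa=\min\big\{d\delta^2,\ \ \beta/\delta,\ \ \delta\log(2d\delta F)\big\}.$$

**Theorem 3.2.** *The local modes of any supernode have $2^{O(\kappa)}$ distinct signatures.*

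*Proof.* Let $x$ be a local mode, let $y$ attain $P_x(a,\tau)$, and let $Z$ be the set of interior vertices where they differ.

Every component of the subgraph induced by $Z$ has a neighbor in $\partial B$. Otherwise all neighbors of that component are unchanged. The component then contributes a separate summand to $f_B(y)-f_B(x)$, which is positive because $x$ is a local mode. Undoing the change on it would improve $y$.

We now prove the three bounds.

*First bound.* The set $Z$ can be recovered by a search from $\partial B$ that records which neighbors of each visited vertex lie in $Z$. At most $\delta+w$ vertices are visited, so there are at most $2^{d(\delta+w)}$ possible sets $Z$.

For fixed $(a,\tau)$, the value $f_B(y)-f_B(x)$ is determined by $Z$, by $y_Z$, and by the labels of $x$ on $Z\cup\partial B$ and its neighbors. As $x$ ranges over the local modes, each profile entry thus takes at most
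$$2^{d(\delta+w)}\,L^{\delta}\,L^{(d+1)(\delta+w)}=2^{O(d\delta)}$$
values. There are $O(\delta)$ entries and at most $L^w$ boundary labelings. This gives $2^{O(d\delta^2)}$ signatures.

*Second bound.* The set $Z$ lies within distance $\delta$ of $\partial B$. If two local modes agree up to distance $\delta+1$ from $\partial B$, an optimal change for either one has the same effect on the other. They therefore have the same signature.

At most $w\beta$ vertices of $B$ lie within distance $2\delta$ of $\partial B$. So for some $j\in[\delta+1,2\delta]$, the set $\Sigma$ of vertices of $B$ at distance exactly $j$ has size at most $w\beta/\delta$. Let $I$ be the set of vertices of $B$ at distances $1,\dots,j-1$.

There is a set $Y\subseteq I$ with $|Y|\le w|I|/\delta$ such that every component of $I\setminus Y$ has at most $\delta$ vertices. To find it, root a junction tree of $I$. While more than $\delta$ vertices remain, take a lowest bag whose subtree contains more than $\delta$ remaining vertices. Add the remaining vertices of this bag to $Y$, and discard all vertices of the subtree. Each round adds at most $w$ vertices to $Y$ and discards more than $\delta$.

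Each component of $I\setminus Y$ is interior, and its neighbors lie in $\partial B\cup\Sigma\cup Y$. Given their labels, a local mode must be the unique minimizer on that component. The labels on $\partial B\cup\Sigma\cup Y$ thus determine a local mode up to distance $j$, and hence determine its signature. This gives at most $L^{w+w(w+1)\beta/\delta}$ signatures.

*Third bound.* For integer potentials, each of the $O(\delta)$ entries is an integer of absolute value at most $2Fd(\delta+w)$. This gives $(2d\delta F)^{O(\delta)}$ signatures. $\square$

### 3.4 Computing modes using signatures

For every signature we store a list of *options* that produce it. The *cost* of a signature is the least cost of its options.

**Procedure 1** `Modes-From-Signatures`

**Input:** A graph $G$, a potential $f$, a scale $\delta$ and a number $M$
**Output:** The $M$ best modes

1. At each leaf, list the local modes. Store each as an option of its signature, with its potential as cost.
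2. Visit the other supernodes from the bottom up. Consider each pair of child signatures that agree on common vertices and satisfy (3.2). Compute the resulting signature by (3.3), and store the pair as one of its options. The cost of the pair is the sum of the two costs.
3. Sort every option list by cost.
4. Extract the $M$ cheapest complete choices of options, as described below.

By induction and Theorem 3.1, the stored signatures are exactly those of local modes. The root has a single signature if a mode exists, and none otherwise. Starting there, a choice of option fixes the signatures of the children. Complete choices down to the leaves are in bijection with global modes.

Step 4 follows Lawler [15] and Nilsson [17]. Order the supernodes with parents before children, and describe a mode by the sequence of ranks of its options. Define the *excess* of an option as its cost minus the cost of its signature. By telescoping, the potential of a mode is the cost at the root plus the sum of its excesses.

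Every sequence other than $(1,\dots,1)$ has a predecessor, obtained by lowering its last rank greater than one by one. The predecessor is a valid sequence and has no larger potential. Each sequence has $O(D)$ successors, whose potentials can be computed together in time $O(D)$. A successor is stored as a pointer and one changed rank. Best-first search with a heap therefore lists $M$ modes in time $O(MD\log(MD))$.

### 3.5 Complexity

**Theorem 3.3.** *For fixed $L$ and $w$, the $M$-modes problem at scale $\delta$ can be solved in time*
$$2^{O(\kappa)}\delta^2D+O(MD\log(MD)).$$
*All scales together can be solved in time $2^{O(\kappa^*)}+O(MD^2\log(MD))$, where*
$$\kappa^*=\min\Big\{d^{1/3}D^{2/3},\ \sqrt{D\log(2DF)}\Big\}.$$

*Proof.* Let $N=2^{O(\kappa)}$ bound the number of signatures. At each of the $O(D)$ supernodes we examine at most $N^2$ pairs, each in time $O(\delta^2)$. Grouping equal signatures and sorting options takes time $O(\delta N^2\log(2N))$. Adding Step 4 gives the first claim.

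For the second, use $\beta\le D$ and bound a minimum by a weighted geometric mean:
$$\kappa\le(d\delta^2)^{1/3}(D/\delta)^{2/3}=d^{1/3}D^{2/3},\qquad \kappa\le\sqrt{D\log(2d\delta F)}.$$
Since $d,\delta\le D$, we have $\kappa=O(\kappa^*)$ at every scale. Summing over the scales proves the claim. $\square$

**Scalability.** For a chain, $\beta\le4\delta+1$, so the time is $O(\delta^2D+MD\log(MD))$. The same holds whenever balls grow linearly with their radius. For bounded degree, the time is polynomial at all scales $\delta=O(\sqrt{\log D})$.

For comparison, [6] lists the local modes of balls of radius $r=\lfloor\delta/2\rfloor+1$. Take a complete binary tree of depth $r$, and extend each leaf to a path of $\delta+1$ vertices. Use labels $0$ and $1$. Let $f$ count the ones on internal vertices of the binary tree, plus the path edges whose ends disagree.

There are $2^{2^r}$ labelings with $f=0$. They are more than $\delta$ apart, so all are modes, and they remain modes under a small perturbation that removes ties. Their restrictions to the ball at the root are distinct, and none can be dropped. Since $D=\Theta(\delta2^r)$, we get
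$$\lambda\ge2^{2^r}=2^{\Omega(D/\log D)}.$$
At this scale and for fixed $M$, Theorem 3.3 gives time $2^{O(\log^2D)}$ on every tree of degree three.

## 4 Lower bounds

We now show that the exponents of Theorem 3.3 are optimal. Let $\|f\|$ denote the bit length of an instance with integer potentials.

**Theorem 4.1.** *Consider $M$-modes on trees at a given scale, with $L=M=2$. The problem is NP-hard even when $d=3$ and $F\le D^{O(1)}$. Under ETH, it cannot be solved in time $2^{o(\eta)}\|f\|^{O(1)}$ in any of the following cases:*

1. *$\eta=\delta^2$ or $\eta=D^{2/3}$, on instances with $d=3$;*
2. *$\eta=\sqrt{D\log D}$ or $\eta=\delta\log D$, on instances with $d=3$ and $F\le D^{O(1)}$;*
3. *$\eta=D$, on instances where $\delta$ is a suitable constant;*
4. *$\eta=d\delta^2+D/\delta+\delta\log(2d\delta F)$ or $\eta=d^{1/3}D^{2/3}$.*

Before proving the theorem, we turn an exact formula into a system of linear equations (Sec. 4.1). We then build a tree in which each equation is tested by one connected change of exactly $\delta$ labels (Sec. 4.2 and 4.3). We make no attempt to optimize constants.

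### 4.1 Encoding a formula by few equations

**Definition 3 (hub systems).** *A hub system has bits $z_i$ with positive integer weights $a_i$. The bits are partitioned into possibly empty groups called hubs and wires, with at least two hubs. Each equation $e$ names a hub $h(e)$, a subset $H_e$ of that hub, a wire $X_e$ and an integer $c_e\ge0$. It reads*
$$\varphi_e(z):=\sum_{i\in H_e\cup X_e}a_iz_i=c_e.$$
*The system has parameters $(t,b)$, where $t\ge 2$ and $b\ge1$, if:*

- *there are at most $t^{22}$ equations, and $|H_e|,|X_e|\le b$ for each of them;*
- *each hub is named by between one and $t$ equations, and each wire by at least one;*
- *each bit of a hub lies in $H_e$ for between one and six equations $e$.*

**Lemma 4.2.** *Given an exact formula with $m$ clauses and an integer $r\ge1$, one can construct in time polynomial in $m$ and $r$ a hub system that is solvable if and only if the formula is satisfiable. Its parameters are $t=2r$ and $b=9\lceil m/r^{22}\rceil$, and all $a_i$ and $c_e$ are at most $2^{O(b)}$.*

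*Proof.* Let $q=r^{22}$, and call the elements of $[r]^{22}$ *positions*. Fix a linear order on them. Assign the clauses to positions, at most $b/9$ to each. Give the clauses $C$ at each position distinct numbers $\nu(C)\in\{0,\dots,b/9-1\}$.

Each variable shares a position with fewer than $b$ other variables. Greedily choose colors $\chi(y)\in\{0,\dots,b-1\}$ so that variables sharing a position have different colors.

*Routing.* Every permutation of the positions is a product of 43 permutations that change, respectively, only coordinate $1,2,\dots,22,\dots,2,1$. We recall the argument [3]. For a permutation $\pi$ of $[r]\times\Omega$, form a bipartite multigraph on two copies of $\Omega$. Each element $p$ gives an edge joining the second coordinates of $p$ and $\pi(p)$. This graph is $r$-regular, so it splits into $r$ perfect matchings. Change the first coordinate of $p$ to the index of its matching, then correct the second coordinate, and then correct the first. Recursion on the middle step gives the claim.

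For each color, choose a permutation with the following property: for every variable $y$ of that color, the positions where $y$ occurs have consecutive preimages. This is possible because each position has at most one variable of the color. Factoring the permutation gives each $y$ at most three trajectories through layers $0,\dots,43$. They start at consecutive positions and end at the positions where $y$ occurs.

Let $Y_{j,p}$ be the set of variables with a trajectory at position $p$ in layer $j$. Its members have distinct colors, so $|Y_{j,p}|\le b$. Each variable lies in at most three sets per layer. The set $Y_{43,p}$ consists of the variables of the clauses at $p$.

*Wires and hubs.* Define
$$\alpha_y=4^{\chi(y)}+\sum_{C\ni y}4^{b+\nu(C)}.$$
For each $(j,p)$, create a wire with one bit of weight $\alpha_y$ for each $y\in Y_{j,p}$. Create a hub for each of the following families of wires:

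- two wires at consecutive positions of layer $0$;
- the $2r$ wires of layers $j-1$ and $j$ that lie on one line in the coordinate direction of step $j$.

The hub has one bit of weight $\alpha_y$ for every variable $y$ present in its family. For each wire $(j,p)$ of the family, impose
$$\sum_{y\in Y_{j,p}}\alpha_y(z_y+z'_y)=\sum_{y\in Y_{j,p}}\alpha_y,$$
where $z_y$ is the wire bit and $z_y'$ is the hub bit. Reducing modulo $4^b$ and comparing base-four digits shows that this is equivalent to $z_y+z'_y=1$ for all $y\in Y_{j,p}$.

These equations force equality of wire bits along each trajectory, and between the starting points of trajectories of the same variable. Their solutions are therefore exactly the assignments in which all wire bits of a variable have one value and all its hub bits have the opposite value.

*Clauses.* For each position $p$, add one more hub. For $y\in Y_{43,p}$, it has a bit $z_y'$ of weight
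$$\alpha'_y=\alpha_y-\sum_{C\text{ at }p,\ C\ni y}4^{b+\nu(C)}>0.$$
With $z_y$ denoting the bits of wire $(43,p)$, impose
$$\sum_y(\alpha_yz_y+\alpha_y'z'_y)=\sum_y\alpha_y'+\sum_{C\text{ at }p}4^{b+\nu(C)}.$$
Reduction modulo $4^b$ again forces $z_y+z_y'=1$. After cancellation, the equation becomes
$$\sum_{C\text{ at }p}4^{\nu(C)}\sum_{y\in C}z_y=\sum_{C\text{ at }p}4^{\nu(C)}.$$
Each inner sum is at most three. So this holds exactly when each clause at $p$ has one true variable.

There are at most $2q+86q+q\le(2r)^{22}$ equations. A hub meets at most two layers, so each of its bits occurs in at most six equations. The other conditions hold by construction. $\square$

### 4.2 Building the tree

Fix a hub system with parameters $(t,b)$, and put
$$k=t^{22},\qquad\delta=29k,\qquad d=2+\lceil b/k\rceil.$$
Number the equations from $1$, so that those of each hub $h$ form an interval $[e_h^-,e_h^+]\subseteq[1,k]$.

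We build a rooted tree with labels $0$ and $1$ and three kinds of edges:

- a *rigid* edge requires equal labels;
- a *one-way* edge forbids a child labeled $1$ below a parent labeled $0$;
- a *free* edge imposes no condition.

A labeling is *legal* if it meets all these requirements. They will be enforced by penalties. For a finite nonempty set $S$ of positive integers, a *path with stops $S$* has $\max S$ vertices. The edge following its $s$-th vertex is one-way if $s\in S$, and rigid otherwise.

**The core.** The core consists of a *trunk* and one gadget for each hub and each wire. The trunk is a rigid path of $2k$ vertices starting at the root. Each gadget hangs from its own trunk vertex by a one-way edge. A *shape* of a gadget is a nonempty set that can be its set of ones in a legal labeling. Every bit is assigned a *host* vertex in its gadget. Hosts have degree at most two in the core, and each hosts at most $d-2$ bits.

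The gadget of a wire is a path with stops $8k-e$, for the equations $e$ naming that wire. Its bits are hosted on its first $k$ vertices. Each of its shapes has at least $7k$ vertices and contains all its hosts.

A hub must expose a different subset of its bits to each equation. The next lemma selects this subset through the size of the shape alone.

**Lemma 4.3.** *Each hub has a gadget of maximum degree three, counting its edge to the trunk, with the following properties:*

1. *Every shape has at least $14k$ vertices.*
2. *For each equation $e$ of the hub, exactly one shape $S_e$ has $19k+e$ vertices. The bits hosted in $S_e$ are exactly those of $H_e$.*
3. *The shapes $S_e$ cover the gadget.*

*Proof.* Let $A=t^6$ and $Q=A^2t^4$, so that $AQ=k$. Group the bits of the hub by the set of equations containing them. This gives at most $A$ classes. Pad with empty classes to obtain $I_1,\dots,I_A$.

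For an equation $e$ of the hub, put $j(e)=e-e_h^-+1\in[1,t]$. Define
$$\operatorname{code}(e)=t\,j(e)+At^2j(e)^2\le Q,\qquad n_p=Q\left\lceil\frac{|I_p|}{(d-2)Q}\right\rceil,$$
$$s(p,e)=\begin{cases}\operatorname{code}(e)+Q+n_p&\text{if }I_p\subseteq H_e,\\ \operatorname{code}(e)&\text{otherwise.}\end{cases}$$
Then $\sum_{p=1}^A s(p,e)\le3AQ+b/(d-2)\le4k$. Put
$$s(0,e)=5k+e-\sum_{p=1}^A s(p,e)>0.$$

The gadget is a rigid path of $14k$ vertices, called the *stem*, with arms $0,\dots,A$ attached to distinct stem vertices by rigid edges. Arm $p$ is a path with stops $s(p,e)$, where $e$ ranges over the equations of the hub. For $p\ge1$, host $I_p$ on vertices $Q+1,\dots,Q+n_p$ of arm $p$. These vertices exist because every bit belongs to some $H_e$.

A shape consists of the stem and, on each arm $p$, a prefix of length $s(p,e_p)$ for some equation $e_p$. Let $S_e$ be the shape with all $e_p=e$. It has $19k+e$ vertices and hosts exactly $H_e$. Properties 1 and 3 are immediate.

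Suppose that a shape has $19k+e$ vertices. Then
$$e_0-e+\sum_{p=1}^A\big(s(p,e_p)-s(p,e_0)\big)=0.$$
Reduction modulo $t$ gives $e_0=e$. Write $j=j(e)$ and $j_p=j(e_p)$. Reduction modulo $Q$ gives
$$t\sum_{p=1}^A(j_p-j)+At^2\sum_{p=1}^A(j_p^2-j^2)\equiv0\pmod{A^2t^4}.$$
The first sum is thus divisible by $At$. Its absolute value is less than $At$, so it is zero. The second sum is then divisible by $At^2$, and it is zero for the same reason. Therefore
$$\sum_p(j_p-j)^2=\sum_p(j_p^2-j^2)-2j\sum_p(j_p-j)=0,$$
and the shape is $S_e$. $\square$

**Storing the bits.** For each bit $i$, attach a path of $\delta+1$ vertices, called a *tooth*, to its host $o_i$ by a free edge. Its first $\delta$ vertices form the *body* and are joined by rigid edges. Its last vertex $v_i$, the *tip*, is attached by a one-way edge. Let $u_i$ be the first vertex of the body. The legal states of (body, tip) are $(0,0)$, $(1,0)$ and $(1,1)$.

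For an equation $e$, let $Z_e$ consist of the trunk, the shape $S_e$, and the first $8k-e$ vertices of the gadget of $X_e$. This set is connected and has exactly $\delta$ vertices. The sets $Z_e$ cover the core, and there are at most $2bk$ bits. The tree therefore has maximum degree at most $d$, and
$$D\le k\delta+2bk(\delta+1)=O(bk^2).\tag{4.1}$$

### 4.3 Choosing the potential

For each hub, define
$$\ell_h(s)=4s^2-(2s-2e_h^-+1)(2s-2e_h^+-1).$$
This is an affine function with integer coefficients and positive slope. At an integer $s$, it is greater than $4s^2$ if $s\in[e_h^-,e_h^+]$, and less than $4s^2$ otherwise. Consequently, for every equation $e$, hub $h$ and integer $s\le e$,
$$\ell_h(s)\le\ell_{h(e)}(e)-1\qquad\text{unless }(h,s)=(h(e),e).\tag{4.2}$$

Set
$$\Lambda=1+\max_{h,\ |s|\le\delta}|\ell_h(s)|,\qquad W=2+2\sum_ia_i+2\sum_ec_e,\qquad J=(k+5)\Lambda W.$$
Assign integer *gains* $\gamma_v$ to core vertices so that the total gains are as follows.

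| Set | Total gain |
|---|---|
| The trunk | $-J$ |
| A shape of hub $h$ with $s$ vertices | $J-\Lambda W+W\ell_h(s-19k)$ |
| The shape of wire $X_e$ with $8k-e$ vertices | $\Lambda W-W\ell_{h(e)}(e)-2c_e-1$ |

For a hub, give each vertex $W$ times the slope of $\ell_h$, and add a constant at one stem vertex. For a wire, place the successive differences at the stops.

Every hub shape has gain greater than $J-2\Lambda W>0$. Every wire shape has gain in $(0,\Lambda W)$. Within a gadget, larger shapes have strictly larger gain. For wires this follows from (4.2) and the choice of $W$.

Let $\mu_i$ be $a_i$ times the number of equations containing bit $i$. Define
$$f_0(x)=-\sum_{v\in\text{core}}\gamma_vx_v+\sum_i\Big[x_{u_i}(1-2a_ix_{o_i})-(1+\mu_i)x_{v_i}\Big].$$
Let $K$ be one more than the sum of the absolute values of the coefficients of $f_0$. Obtain $f$ from $f_0$ by adding $K|T_v|$ for each violated edge, where $v$ is the child end of the edge and $T_v$ is its subtree. Then $f$ is a pairwise integer potential on the tree, and
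$$F\le D^{O(1)}\max_{i,e}\{1,a_i,c_e\}.\tag{4.3}$$

For an assignment $z$ of the bits, let $x^z$ be the labeling that is $0$ on the core and equals $z_i$ throughout tooth $i$. Its potential is
$$f(x^z)=-\sum_i\mu_iz_i=-\sum_e\varphi_e(z).\tag{4.4}$$

**Lemma 4.4.** *The all-ones labeling is the unique minimizer of $f$. The other modes at scale $\delta$ are exactly the labelings $x^z$ with $\varphi_e(z)\le c_e$ for all $e$. Every labeling that is not a mode can be strictly improved by at most $\delta$ changes.*

*Proof.* **Illegal labelings.** Take a violated edge, and give its child $v$ the label of its parent. This removes a penalty of $K|T_v|$ and creates penalties totaling at most $K(|T_v|-1)$. It changes $f_0$ by less than $K$. Hence $f$ strictly decreases.

**Legal labelings with trunk 1.** Suppose that some core vertex is $0$, and choose one whose parent is $1$. Change its component under rigid edges to $1$. This component lies in some $Z_e$, so it has at most $\delta$ vertices. The result is legal, the gain of the gadget strictly increases, and no tooth term increases. Hence $f$ decreases.

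Now suppose that the whole core is $1$. In a tooth in state $(0,0)$, changing the body changes $f$ by $1-2a_i<0$. In a tooth in state $(1,0)$, changing the tip changes $f$ by $-1-\mu_i<0$. Only the all-ones labeling remains.

**Legal labelings with trunk 0.** The whole core is $0$. A tooth in state $(1,0)$ can be improved as before, so only the labelings $x^z$ remain.

Consider flipping a nonempty set $Z$ of at most $\delta$ vertices in $x^z$. The effects of different components of $Z$ add up, so it suffices to consider connected $Z$. If the result is illegal, then $f$ increases by the choice of $K$. Assume that the result is legal.

Suppose that $Z$ meets tooth $i$. The tooth has $\delta+1$ vertices, so its new state is $(1,0)$. If $z_i=0$, then $Z$ contains the body and hence equals it, and $f$ increases by $1$. If $z_i=1$, then $Z$ meets the tooth only in its tip. By connectedness $Z=\{v_i\}$, and $f$ increases by $1+\mu_i$.

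Otherwise $Z$ consists of the trunk and shapes of some gadgets. The decrease of $f$ is
$$\Delta=\sum_{v\in Z}\gamma_v+\xi,\qquad\text{where }\xi=2\sum_{i:\,o_i\in Z}a_iz_i<W.$$
Two hub shapes would give $|Z|\ge30k>\delta$, and so would one hub shape with two wire shapes. Three cases remain.

- *No hub shape.* Then $\Delta<-J+k\Lambda W+W<0$.
- *One shape of hub $h$, of size $s$, and no wire shape.* Since $|s-19k|\le\delta$, we have $\Delta=W(\ell_h(s-19k)-\Lambda)+\xi<0$.
- *One shape of hub $h$, of size $s$, and the wire shape of an equation $e$.* The bound $|Z|\le\delta$ gives $s-19k\le e$, and
$$\Delta=W\big(\ell_h(s-19k)-\ell_{h(e)}(e)\big)-2c_e-1+\xi.$$
By (4.2), this is negative unless $h=h(e)$ and $s=19k+e$. In that event Lemma 4.3 gives $Z=Z_e$, and $\Delta=2(\varphi_e(z)-c_e)-1$.

Thus $x^z$ is a mode if $\varphi_e(z)\le c_e$ for all $e$. Otherwise, flipping some $Z_e$ strictly improves it.

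**The minimizer.** By the cases above, a global minimizer is either the all-ones labeling or some $x^z$. There are at least two hubs, so turning on the whole core of $x^z$ decreases $f$ by more than $-J+2(J-2\Lambda W)>0$. The all-ones labeling is therefore the unique minimizer. $\square$

### 4.4 Choosing the scale

*Proof of Theorem 4.1.* Take an exact formula with $m\ge2$ clauses and any integer $n\in[1,m]$. Apply Lemma 4.2 with $r=\lceil n^{1/22}\rceil$, and build the model above. This takes time polynomial in $m$.

By Lemma 4.4, a second mode exists, since $z=0$ satisfies all the inequalities. By (4.4), the second best mode has potential at least $-\sum_ec_e$. Equality holds exactly when the hub system is solvable. Computing the two best modes therefore decides the formula.

We have $k=\Theta(n)$, $k\ge2^{22}n$ and $b\le18m/n$. Together with (4.1) and (4.3), this gives
$$\delta=\Theta(n),\qquad d\le2+\lceil m/n^2\rceil,\qquad D=O(mn),\qquad\log F=O(m/n+\log m).$$
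For each case of the theorem we choose $n$ so that $\eta=O(m)$.

1. Take $n=\lceil\sqrt m\rceil$. Then $d=3$, $\delta^2=O(m)$ and $D=O(m^{3/2})$.
2. Take $n=\lceil m/\log_2 m\rceil$. For large $m$ we have $d=3$ and $D=O(m^2/\log m)$. Also $F\le m^{O(1)}\le D^{O(1)}$, because $D\ge\delta\ge n$. This choice also proves the NP-hardness claim.
3. Take $n=1$. Then $\delta$ is an absolute constant and $D=O(m)$.
4. Take any $n\le\sqrt m$. Then $d\delta^2$, $D/\delta$, $\delta\log(2d\delta F)$ and $d^{1/3}D^{2/3}$ are all $O(m)$.

In each case, an algorithm with the stated running time would decide exact formulas in time $2^{o(m)}$, contradicting ETH. $\square$

The freedom to choose $n$ in case 4 shows that the bound holds across the whole trade-off, from constant scale to constant degree.

**Removing ties.** The paper [6] assumes that distinct labelings have distinct potentials. To meet this assumption, number the vertices and replace $f$ by $2^Df+\sum_{v=1}^D2^{v-1}x_v$. All strict inequalities are preserved, so the last assertion of Lemma 4.4 shows that the modes do not change. The old potential is recovered by integer division by $2^D$. Hence every lower bound in Theorem 4.1 that does not involve $F$ also holds without ties.

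## 5 Conclusion

This paper determines, under ETH, the worst-case exponent of $M$-modes on tree graphical models with a fixed label set. It makes two contributions: (1) a local-global theorem for signatures, which replaces a doubly exponential dependence on the scale by $2^{O(d\delta^2)}$ and applies to junction trees of fixed width; (2) a reduction showing that this bound, and the resulting bounds in the dimension, are optimal. We have not determined the optimal dependence on $L$ or $w$, and we have not evaluated the algorithm experimentally.

## References

[1] N. Alon and D. Marx. Sparse balanced partitions and the complexity of subgraph problems. *SIAM Journal on Discrete Mathematics*, 25(2), 2011.

[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32(12), 1946.

[3] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

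[4] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6), 1996.

[5] Chao Chen, V. Kolmogorov, Y. Zhu, D. Metaxas, and C. H. Lampert. Computing the M most probable modes of a graphical model. In *AISTATS*, 2013.

[6] Chao Chen, H. Liu, D. N. Metaxas, and T. Zhao. Mode estimation for high dimensional discrete tree graphical models. In *Advances in Neural Information Processing Systems 27*, 2014.

[7] Chao Chen and N. Quadrianto. Clustering high dimensional categorical data via topographical features. In *ICML*, 2016.

[8] Cong Chen, C. Yuan, and Chao Chen. Solving M-modes using heuristic search. In *IJCAI*, 2016.

[9] Cong Chen et al. Solving M-modes in loopy graphs using tree decompositions. In *Probabilistic Graphical Models (PGM)*, 2018.

[10] Cong Chen et al. Efficient heuristic search for M-modes inference. In *Probabilistic Graphical Models (PGM)*, 2020.

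[11] R. Curticapean, S. Döring, D. Neuen, and J. Wang. Can you link up with treewidth? arXiv:2410.02606, 2024.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[13] Y. Kobayashi, K. Kurita, and Y. Yamaguchi. Finding one local optimum is easy – but what about two? arXiv:2507.07524, 2025.

[14] M. Lampis. Minimum stable cut and treewidth. arXiv:2104.13097, 2021.

[15] E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18(7), 1972.

[16] D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

[17] D. Nilsson. An efficient algorithm for finding the M most probable configurations in probabilistic expert systems. *Statistics and Computing*, 8(2), 1998.

[18] N. Robertson and P. D. Seymour. Graph minors. X. Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, 52(2), 1991.

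[19] T. J. Schaefer. The complexity of satisfiability problems. In *STOC*, 1978.
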